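\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\te}{\tilde{\theta}}
\newcommand{\ls}{\varlimsup_{t\to\infty}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Rates of Instability of LS-based Self-tuning Systems
with Bounded and Vanishing Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small disturbance can make the least-squares (LS) self-tuning regulator unstable. We ask how small the disturbance may be and how severe the instability is. The plant is autoregressive of order $p$ with known unit input gain, and $|w_t|\le\sigma_t$ for a nonincreasing sequence $\sigma_t$. Unbounded outputs are possible if and only if $\Sigma_t=\sum_{i\le t}\sigma_i^2$ diverges. In that case, for $p=1$, the worst-case output energy is $\frac14\Sigma_t\log^2\Sigma_t$ in the sense of upper limits, with sharp constant. For every $p\ge2$ it exceeds $\Sigma_t^{5/3-o(1)}$ infinitely often, and the worst-case exponent is asymptotic to $\log p/\log\log p$ as $p\to\infty$. In particular, no constant noise bound, however small, guarantees mean-square stability.
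\end{abstract}

\section{Introduction}

The least-squares (LS) based self-tuning regulator (STR) of \cite{AW} is well understood when the noise in
$$
y_{t+1}=a_1y_t+\dots+a_py_{t-p+1}+u_t+w_{t+1}
$$
is absent or random. Stability in the first case goes back to \cite{GRC}. In the second, \cite{GC} and \cite{G95} show that $\sum_{i\le t}y_i^2=O(t)$ almost surely, under standard martingale difference conditions. How large can the outputs be if we only know that the noise is small?

Deterministic disturbances have long been known to cause parameter drift and bursts in adaptive loops (see \cite{E}, \cite{RVAS}, \cite{An}, \cite{T}). Modifications that include parameter projection restore mean-square stability \cite{PLK}. For the unmodified LS-based STR, the closest work is that of Xu and Li \cite{XL}, who credit \cite{Gu} with observing that the estimates may diverge. For $p=1$ and any $w>0$, they construct a noise with $|w_t|\le w$ for which both the estimates and the ratio $\sum_{i\le t}y_i^2/\sum_{i\le t}w_i^2$ are unbounded. Their theorem gives no rates and treats only the first order. Since the denominator may be much smaller than $t$, it also does not decide whether $\sum_{i\le t}y_i^2=O(t)$ can fail.

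This paper shows that it can fail at every order, and measures by how much. Let $|w_t|\le w$, and understand all rates as upper limits.
\begin{itemize}
\item For $p=1$, the worst-case estimation error is $\log t$ and the worst-case output energy is $\frac14w^2t\log^2t$. Both constants are exact.
\item For $p=2$, the instability is polynomial: $y_t^2$ can reach $t^{5/3-o(1)}$.
\item For $p\ge3$, the worst-case estimation error is $t^{1/2-o(1)}$, and $y_t^2$ can reach $t^{2-o(1)}$. The worst-case exponent of the output energy is finite, and is asymptotic to $\log p/\log\log p$ as $p\to\infty$.
\end{itemize}
The same statements hold under any nonincreasing bound $|w_t|\le\sigma_t$ that is not square summable, with $\sum_{i\le t}\sigma_i^2$ in place of $w^2t$. Square summability is therefore the exact threshold for bounded outputs. Moreover, the destabilizing noises are generic in the sense of Baire.

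From \cite{XL} we borrow the plan of letting the estimate drift while the outputs are held small, and then switching the noise off. At the first order this drift is only logarithmic. Our main task is to produce polynomial drift from arbitrarily small noise. We use a slowly growing noise-free trajectory for $p=2$ and a slightly detuned sinusoid for $p\ge3$.

These effects come from the estimator and not from the uncertainty itself. For $p=1$, $y_0=0$ and $|a_1|\le\Delta$ with $\Delta$ known, a set-membership controller guarantees $|y_t|\le(1+\Delta)w$, and this bound is optimal \cite{Ho}.

\section{Main Results}

We study the plant
\begin{equation}\label{model}
y_{t+1}=\theta^T\varphi_t+u_t+w_{t+1},\qquad
\varphi_t\triangleq(y_t,\dots,y_{t-p+1})^T,\qquad t\ge0,
\end{equation}
with scalar output $y_t$, input $u_t$ and noise $w_t$, and with $\theta\in\mathbb R^p$ unknown. Fix numbers $\sigma_1\ge\sigma_2\ge\dots>0$. A noise is called \emph{admissible} if it satisfies

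\begin{ass}
$|w_t|\le\sigma_t$ for every $t\ge1$.
\end{ass}

The LS-based STR is
\begin{gather}
\theta_{t+1}=\theta_t+R_{t+1}^{-1}\varphi_t(y_{t+1}-u_t-\theta_t^T\varphi_t),\qquad
R_{t+1}=R_t+\varphi_t\varphi_t^T,\label{LS}\\
u_t=-\theta_t^T\varphi_t.
\end{gather}
With $\te_t\triangleq\theta-\theta_t$, the closed loop is
\begin{equation}\label{cl}
y_{t+1}=\te_t^T\varphi_t+w_{t+1}.
\end{equation}
All results hold for arbitrary $\theta$, $\theta_0$, $\varphi_0$ and positive definite $R_0$. The setting of \cite{XL} is $p=1$, $\sigma_t\equiv w$. (There $R_1$ is prescribed, which amounts to starting one step later.) Put
$$
E_t\triangleq\sum_{i=1}^ty_i^2,\qquad W_t\triangleq\sum_{i=1}^tw_i^2,\qquad
\Sigma_t\triangleq\sum_{i=1}^t\sigma_i^2.
$$
A property holds for \emph{generic} noises if it holds on a dense $G_\delta$ subset of $\prod_t[-\sigma_t,\sigma_t]$ with the product topology. In particular, it then holds for some admissible noise.

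\begin{thm}\label{T1}
Let $p=1$ and $\Sigma_\infty=\infty$. Every nonzero admissible noise satisfies
\begin{gather*}
\ls\frac{|\te_t|}{\log\Sigma_t}\le1,\\
\ls\frac{y_t^2}{\Sigma_t\log^2\Sigma_t}\le
\ls\frac{E_t}{\Sigma_t\log^2\Sigma_t}\le
\ls\frac{E_t}{W_t\log^2\Sigma_t}\le\frac14 .
\end{gather*}
For generic noises, all these inequalities are equalities.
\end{thm}

\begin{thm}\label{T2}
There are finite numbers $\underline\gamma_p,\overline\gamma_p$, depending only on $p\ge2$, with
$$
\underline\gamma_2=\frac53,\qquad \underline\gamma_p\ge2\ \ (p\ge3),\qquad
\underline\gamma_p\sim\overline\gamma_p\sim\frac{\log p}{\log\log p}\ \ (p\to\infty),
$$
such that the following hold whenever $\Sigma_\infty=\infty$.\\
(i) Every admissible noise satisfies $|\te_t|=O(\Sigma_t^{1/2})$ and $E_t=O(\Sigma_t^{\overline\gamma_p})$.\\
(ii) Generic noises satisfy
$$
\ls\frac{\log y_t^2}{\log\Sigma_t}\ge\underline\gamma_p,\qquad
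\ls\frac{\log|\te_t|}{\log\Sigma_t}\
\begin{cases}\ge1/3,&p=2,\\ =1/2,&p\ge3.\end{cases}
$$
\end{thm}

The exact output exponent for a fixed $p\ge2$ is not determined here.

\begin{cor}\label{C1}
Let $p\ge1$. The outputs are bounded for every admissible noise if and only if $\Sigma_\infty<\infty$, and the same is true of the estimates. If $\sigma_t\equiv w>0$, then $\ls E_t/t=\infty$ for generic noises.
\end{cor}

\section{Proof of Theorem \ref{T1}}

We need four lemmas. The preliminaries and the first two lemmas apply to every $p$.

Coordinates in $\mathbb R^p$ are numbered $0,\dots,p-1$, the standard basis is $\e_0,\dots,\e_{p-1}$, and $\te_{t,j}$ is the $j$th entry of $\te_t$. Positive constants $c,C$ and implied constants may depend on $p$, $\{\sigma_t\}$, the initial state and parameters that have been fixed. They do not depend on time, on the noise, or on the large parameter $n$ of a construction. To \emph{prescribe} $y_{t+1}$ means to take $w_{t+1}=y_{t+1}-\te_t^T\varphi_t$. The system is \emph{at rest} at time $t$ if $\varphi_t=0$.

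Let
$$
h_t\triangleq\varphi_t^TR_t^{-1}\varphi_t,\qquad V_t\triangleq\te_t^TR_t\te_t,\qquad
d_t\triangleq\frac{y_{t+1}^2}{1+h_t}.
$$
Equations \eqref{LS}--\eqref{cl} give the standard identities (cf.\ \cite{GS})
\begin{gather}
\te_{t+1}=\te_t-R_{t+1}^{-1}\varphi_ty_{t+1}=\te_t-\frac{R_t^{-1}\varphi_ty_{t+1}}{1+h_t},\label{up}\\
R_{t+1}\te_{t+1}=R_t\te_t-\varphi_tw_{t+1},\label{cons}\\
V_{t+1}+d_t=V_t+w_{t+1}^2.\label{en}
\end{gather}
The third is the inner product of the first two. Summing it,
\begin{equation}\label{sum}
V_t+\sum_{i<t}d_i=V_0+W_t .
\end{equation}

\begin{lem}\label{rest}
(i) If $W_\infty<\infty$, then $\te_t$ is bounded and $E_\infty<\infty$.\\
(ii) If $\Sigma_\infty=\infty$, every finite admissible noise sequence has a finite admissible extension that brings the system to rest.
\end{lem}

\begin{proof}
(i) By \eqref{sum}, $\te_t$ is bounded and $\sum d_t<\infty$. Sum the inequalities $y_{t+1}^2\le d_t+Cd_t|\varphi_t|^2$. Since $d_t\to0$, we obtain $E_t\le C+E_t/2$.

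(ii) Continue with zero noise. By (i), $\sum|\te_t|^2|\varphi_t|^2<\infty$, so $|\te_t||\varphi_t|\le\sigma_{t+p}$ for arbitrarily large $t$. At such a time, prescribe $y_{t+1}=\dots=y_{t+p}=0$. The estimate stays fixed by \eqref{up} and $|\varphi|$ does not increase, so the noise is admissible.
\end{proof}

From now on $\Sigma_\infty=\infty$. Each of our lower bounds for generic noises is a countable conjunction of statements of the form ``$F_t>c$ for some $t\ge k$'', where $F_t$ is continuous in $w_1,\dots,w_t$. Each such statement defines an open set. By Baire's theorem and Lemma \ref{rest}(ii), \emph{it is enough to approach the asserted rates at arbitrarily late times by finite admissible noise sequences, starting from an arbitrary state at rest}. We may call the starting time $0$, since this changes $\Sigma_t$ by an additive constant.

The next lemma starts a burst with an exactly chosen amplitude.

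\begin{lem}\label{ign}
Fix $c_0\in(0,1]$. Suppose that the system is at rest at time $n$, that $R_n\ge rI$ with $r>0$, and that $|\te_{n,0}|\ge c_0\kappa$, where $\kappa\triangleq|\te_n|$ is large enough in terms of $p,c_0$. Then there are an admissible $w_{n+1}$ and a time $k>n$ such that, with zero noise after time $n+1$, we have $y_k^2=r$, $\Sigma_k-\Sigma_n\le C\log(2+r)$ and
\begin{equation}\label{ig}
\sum_{i=n-p+1}^{k-1}y_i^2\le\frac{Cr}{\kappa^2},\qquad
\|R_k-R_n\|\le\frac{Cr}{\kappa^2},\qquad |\te_k-\te_n|\le\frac C\kappa .
\end{equation}
Here $C$ depends only on $p,c_0,\sigma_1$.
\end{lem}

\begin{proof}
Let $w_{n+1}=x\in[0,\sigma_{n+1}]$, so that $y_{n+1}=x$. By \eqref{cons},
$$\te_t-\te_n=-R_t^{-1}(R_t-R_n)\te_n,\qquad t\ge n.$$
Suppose that $y_t^2\le r$ and $|y_{s+1}|\ge c_0\kappa|y_s|/2$ for $n<s<t$. Then \eqref{ig} holds with $t$ in place of $k$, and $|\varphi_t-y_t\e_0|\le C|y_t|/\kappa$. Hence
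$|y_{t+1}|\ge(c_0\kappa-C)|y_t|\ge c_0\kappa|y_t|/2$.
By induction, this growth continues as long as $y_t^2\le r$.

Let $k>n$ be the first time at which $\max_xy_k^2\ge r$. Since $y_k=0$ for $x=0$, some $x$ gives $y_k^2=r$, and \eqref{ig} holds for this $x$. The trajectory with $x=\sigma_{n+1}$ shows that $k-n\le C\log(2+r/\sigma_{n+1}^2)$. Thus $\Sigma_k-\Sigma_n\le(k-n)\sigma_{n+1}^2\le C\log(2+r)$.
\end{proof}

\begin{lem}\label{drift}
If $p=1$, every admissible noise satisfies $|\te_t|\le\log(1+W_t)+C$.
\end{lem}

\begin{proof}
By \eqref{cons},
\begin{equation}\label{sc}
\te_{i+1}=\frac{\te_i}{1+h_i}-\frac{y_iw_{i+1}}{R_{i+1}},\qquad
|\te_{i+1}|-|\te_i|\le\frac{|y_i|(\sigma_1-|\te_iy_i|)}{R_{i+1}}\le\frac{\sigma_1}{\sqrt{R_0}}.
\end{equation}
If $1\le|\te_i|<|\te_{i+1}|$, then $|y_i|\le|\te_iy_i|<\sigma_1$ and $|y_{i+1}|<2\sigma_1$. Put $z_i\triangleq\min\{y_i^2,4\sigma_1^2\}$. By \eqref{up}, whenever $|\te_i|\ge1$,
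$$|\te_{i+1}|-|\te_i|\le\frac{z_i+z_{i+1}}{2R_{i+1}}.$$
We have $\sum_{i<t}z_i/R_{i+1}\le\log(R_t/R_0)$. Since $z_i$ is bounded and $1/R_i$ is nonincreasing, also $\sum_{i<t}z_{i+1}/R_{i+1}\le\log(R_t/R_0)+C$.

Now let $|\te_t|\ge1$, and let $s$ be the least index such that $|\te_i|\ge1$ for $s\le i\le t$. By \eqref{sc}, $|\te_s|\le C$, so $|\te_t|\le\log R_t+C$. Finally, $R_t\le V_t\le V_0+W_t$.
\end{proof}

\begin{lem}\label{gain}
Let $p=1$ and let the noise be admissible. If $A\ge\max_{i\le t}|\te_i|$ and $A$ exceeds a suitable constant, then
$$E_t\le\Big(\frac14+\frac C{\sqrt A}\Big)A^2(W_t+C).$$
\end{lem}

\begin{proof}
Divide the indices $1\le i<t$ into three classes.

If $h_i<A^{3/2}$, then $y_{i+1}^2\le2A^{3/2}d_i$.

If $h_{i-1},h_i\ge A^{3/2}$, then $R_i\ge A^{3/2}R_0$, and \eqref{sc} gives $|\te_i|\le A^{-1/2}+\sigma_1R_i^{-1/2}\le CA^{-1/2}$. Hence $y_{i+1}^2\le Cy_i^2/A+2w_{i+1}^2$.

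The remaining indices satisfy $h_{i-1}<A^{3/2}\le h_i$, so no two of them are consecutive. Observe that $h_i=d_{i-1}/R_{i-1}$, and that \eqref{en} gives
$d_{i-1}+d_i\le V_{i-1}+2\sigma_1^2\le(A^2+C)R_{i-1}$. Therefore
$$
y_{i+1}^2=d_i+\frac{d_{i-1}d_i}{R_{i-1}}\le d_i+\frac{(d_{i-1}+d_i)^2}{4R_{i-1}}
\le\Big(\frac{A^2}4+C\Big)(d_{i-1}+d_i).
$$
Each $d_j$ is used at most once in this class. Adding the three classes and using \eqref{sum},
$$E_t\le C+\Big(\frac{A^2}4+CA^{3/2}\Big)(V_0+W_t)+\frac{CE_t}A.$$
The lemma follows on moving the last term to the left.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
If $W_\infty<\infty$, the inequalities follow from Lemma \ref{rest}(i). Otherwise they follow from Lemmas \ref{drift} and \ref{gain}, with $A=\log\Sigma_t+C$.

For the equalities, start at rest, let $n\to\infty$ and put $L\triangleq\log\Sigma_n$. Prescribe $y_t=\sigma_{t+1}/L$ for $1\le t<n$, and $y_n=0$. Then $R_n\sim\Sigma_n/L^2$. These outputs are bounded and nonincreasing, so \eqref{up} gives
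$$
\te_t=-\sum_{i<t}\frac{y_i^2}{R_{i+1}}+O(1)=-\log R_t+O(1),\qquad t\le n.
$$
Thus $|\te_n|\sim L$, and $1+|\te_t|\le L-2\log L+O(1)\le L$ for $t\le n$. The noise is admissible, since $w_1=y_1$ and $|w_{t+1}|\le(1+|\te_t|)y_t\le\sigma_{t+1}$ for $1\le t<n$.

Apply Lemma \ref{ign} with $r=R_n$. Then $y_k^2=r$, $R_k\sim r$, $R_{k+1}\sim2r$ and $|\te_k|\sim L$. By \eqref{cons}, $|\te_{k+1}|\sim L/2$. Consequently
$$
y_{k+2}^2=\te_{k+1}^2\te_k^2y_k^2\sim\tfrac14L^4r\sim\tfrac14\Sigma_nL^2,
\qquad \Sigma_{k+2}\sim\Sigma_n .
$$
The reduction after Lemma \ref{rest} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{T2}}

Lemma \ref{upper} below gives the upper bound, Lemma \ref{two} treats $p=2$, and Lemmas \ref{prep}--\ref{burst} treat $p\ge3$. We begin with a rescaled form of Gelfond's inequality (see \cite[\S1.6]{BG}).

\begin{lem}\label{gel}
Let $f=\sum f_jz^j$ and $g=\sum g_sz^s$ be real polynomials of degree at most $5p$, and let $\ell\ge1$, $X\ge1$. Suppose that the coefficients of $fg$ are bounded in modulus by $Q$ in degrees below $\ell$, and by $QX$ in all degrees. Then $|f_jg_s|\le CQX^{(j+s)/\ell}$ for all $j,s$, where $C$ depends only on $p$.
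\end{lem}

\begin{proof}
Let $\|\cdot\|$ denote the largest modulus of a coefficient. A product of nonzero polynomials is nonzero, so compactness gives $\|f\|\|g\|\le C\|fg\|$. Apply this to $f(\rho z)$ and $g(\rho z)$ with $\rho=X^{-1/\ell}$. Their product has norm at most $Q$.
\end{proof}

\begin{lem}\label{upper}
Let $k_p$ be the least integer $k\ge1$ with $k!\ge5p\cdot4^k$. Then every admissible noise satisfies $E_T\le C(1+\Sigma_T)^{k_p+5}$.
\end{lem}

\begin{proof}
Set $y_i=0$ for $i\le-p$, and write $(v*y)_i=\sum_jv_jy_{i-j}$ for $v\in\mathbb R^p$. When $h_t>0$, let $v^t\triangleq R_t^{-1}\varphi_t/\sqrt{h_t}$. Since $(v^t)^TR_tv^t=1$,
\begin{equation}\label{v}
|v^t|\le C,\qquad |(v^t*y)_i|\le C\ \ (i<t),\qquad (v^t*y)_t=\sqrt{h_t}.
\end{equation}
Let $0\le s<t$ with $h_s,h_t>0$. Let $X\ge1$ bound $|y_i|$ for $i\le t$, and put $\ell=\min\{t-s,5p\}$. We claim that
\begin{equation}\label{key}
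|v^t_j|\sqrt{h_s}\le CX^{j/\ell},\qquad 0\le j<p.
\end{equation}
Indeed, put $b=v^s*y$. By \eqref{v}, $b_i=O(1)$ for $i<s$, and $v^t*b=v^s*(v^t*y)$ is $O(1)$ at all indices below $t$. So the product of $\sum_jv^t_jz^j$ and $\sum_{0\le i<\ell}b_{s+i}z^i$ has coefficients $O(1)$ in degrees below $\ell$, and $O(X)$ in all degrees. As $b_s=\sqrt{h_s}$, Lemma \ref{gel} gives \eqref{key}.

Let $\Lambda\triangleq\kappa(1+V_0+\Sigma_T)^{1/2}$, where $\kappa>|\varphi_0|$ is a large constant. Put $M=k_p+4$ and
$$t_m\triangleq\inf\{t\ge0:|y_{t+1}|\ge\Lambda^m\}.$$
Suppose that $t_M<T$. For $1\le m\le M$, \eqref{sum} gives $\sqrt{h_{t_m}}\ge\frac\kappa2\Lambda^{m-1}$. By \eqref{v}, some $j=j(m)<p$ satisfies $|v^{t_m}_jy_{t_m-j}|\ge\frac\kappa{2p}\Lambda^{m-1}$. Since $|v^{t_m}|\le C$ and $|y_{t_m-j}|<\Lambda^m$, for large $\kappa$ we get
$$|y_{t_m-j}|\ge\Lambda^{m-1},\qquad |v_j^{t_m}|\ge\Lambda^{-1}.$$
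The first inequality shows that $G_m\triangleq t_m-t_{m-1}\ge j+1$ for $m\ge2$.

For $5\le m\le M$, use \eqref{key} with $s=t_{m-2}$, $t=t_m$ and $X=\Lambda^m$. It gives $\frac\kappa2\Lambda^{m-4}\le C\Lambda^{mj/\ell}$. Taking $\kappa\ge2C$, we obtain $j/\ell\ge1-4/m\ge1/5$. Thus $\ell<5p$, so $\ell=G_m+G_{m-1}$, and
$$5p>G_m\ge\frac{m-4}4\,G_{m-1}.$$
Since $G_4\ge1$, iteration gives $5p>k_p!/4^{k_p}$, a contradiction.

Hence $|y_t|<\Lambda^M$ for $t\le T$, and $E_T=\sum_{t<T}(1+h_t)d_t\le C\Lambda^{2M+2}$ by \eqref{sum}.
\end{proof}

\begin{lem}\label{two}
Let $p=2$, and fix $\mu\in(0,2)$ and $\eta\in(0,1/32)$. Starting at rest, for every large $n$ there are an admissible noise and a time $k$ such that, with $H\triangleq n^{\mu/2}/\log n$,
$$
\Sigma_{k}=n^{1+\mu+o(1)},\qquad |\te_k|\ge cH^{1-16\eta},\qquad y_{k+2}^2\ge cnH^{4-48\eta}.
$$
\end{lem}

\begin{proof}
Put $\bar y_t\triangleq(y_t+y_{t-1})/2$ and $\delta_t\triangleq y_t-y_{t-1}$. Then
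$$
\te_t^T\varphi_t=\alpha_t\bar y_t-\beta_t\delta_t,\qquad
\alpha_t\triangleq\te_{t,0}+\te_{t,1},\quad\beta_t\triangleq(\te_{t,1}-\te_{t,0})/2.
$$
Under this linear change of coordinates, \eqref{up} and \eqref{cons} hold with regressor $(\bar y_t,\delta_t)^T$, error $(\alpha_t,-\beta_t)^T$ and matrix
$\left(\begin{smallmatrix}A_t&B_t\\B_t&D_t\end{smallmatrix}\right)$, where
$$
A_t=A_0+\sum_{i<t}\bar y_i^2,\qquad B_t=B_0+\frac{y_{t-1}^2}2,\qquad D_t=D_0+\sum_{i<t}\delta_i^2.
$$
Let $L\triangleq\log n$, $b_t\triangleq\sigma_{t+2}/L^2$ and $N_t\triangleq\sum_{1\le i<t}b_i^2$. For large $n$, prescribing outputs with $|y_t|\le b_t$ is admissible as long as $\te_t=O(L)$. This will be the case in Steps 1 and 2.

\emph{Step 1: making $\alpha$ and $\beta$ large.}
Choose $\omega\in(\pi/3,2\pi/3)$ with $1-2\cos\omega=\mu$, and prescribe $y_t=b_t\cos\omega t$ until $N_t\ge n$. Let $\phi_t=(\cos\omega t,\cos\omega(t-1))^T$ and $\chi=(2\cos\omega,-1)^T$. Since $b_t$ is monotone, $\varphi_t=b_t\phi_t$ and $y_{t+1}=b_t\phi_t^T\chi$ up to errors whose moduli sum to $o(1)$. The mean $\Gamma$ of $\phi_t\phi_t^T$ is positive definite, and $\phi_t\phi_t^T-\Gamma$ has bounded partial sums. Summation by parts gives $R_t=R_0+N_t\Gamma+o(1)$, so
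$$R_t^{-1}=(1+N_t)^{-1}\Gamma^{-1}+O((1+N_t)^{-2}).$$
Sum \eqref{up} by parts, with the nonincreasing weights $b_t^2/(1+N_{t+1})$. This gives $\te_t=-\chi\log(1+N_t)+O(1)$. At the end of the step,
$$A_t\asymp D_t\asymp n,\qquad\alpha_t=\mu L+O(1),\qquad\beta_t=(1-\mu/2)L+O(1).$$

\emph{Step 2: lowering $\alpha$ to just above $1$.}
Next prescribe $y_t=b_t$. During this step $\sum|\delta_t|=o(1)$, $B_t=O(1)$ and $D_t\asymp n$. Put $a_t=(A_{t+1}-A_t)/A_{t+1}$. By \eqref{up},
$$\alpha_{t+1}-\alpha_t=-a_t+O(a_t/n+|\delta_t|+|\delta_{t+1}|),\qquad
\beta_{t+1}-\beta_t=O(a_t/n+|\delta_t|+|\delta_{t+1}|).$$
So $\alpha_t=\mu L-\log(A_t/n)+O(1)$ and $\beta_t\asymp L$ as long as $A_t\le n^3$. As $\sum b_t^2=\infty$, there is a first time $\tau-1$ in this step with $\alpha_{\tau-1}\le1+\eta$. Prescribe
$$y_\tau=xb_{\tau-1},\qquad x\in J\triangleq[1,1+\eta/2],$$
which is again admissible, and let the noise vanish afterwards. By \eqref{cons}, the quantities
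$$S_1\triangleq A_t\alpha_t-B_t\beta_t,\qquad S_2\triangleq D_t\beta_t-B_t\alpha_t$$
do not depend on $t\ge\tau$. Their derivatives in $x$ are $O(1)$, and uniformly in $x$,
$$A_\tau\asymp n^{1+\mu}=nH^2L^2,\qquad D_\tau\asymp n,\qquad
S_1=(1+\eta+o(1))A_\tau,\qquad S_2\asymp nL.$$
Let $\lambda_t\triangleq y_t/y_{t-1}$ and $U_t\triangleq S_2+y_{t-1}^2/2$. For $t\ge\tau$ with $y_t\ne0$,
\begin{equation}\label{dyn}
\alpha_t=\frac{S_1+B_tS_2/D_t}{A_t-B_t^2/D_t},\qquad
\beta_t=\frac{S_2+B_t\alpha_t}{D_t},\qquad
\lambda_{t+1}=\alpha_t-\Big(\beta_t+\frac{\alpha_t}2\Big)\frac{\delta_t}{y_t}.
\end{equation}
The first two formulas hold for all $t\ge\tau$.

\emph{Step 3: estimates along slow growth.}
Call $x$ \emph{regular up to $t$} if $\lambda_\tau,\dots,\lambda_t\in J$ and $y_t^2\le2nH$. We claim that then, uniformly,
\begin{align}
&\alpha_s=1+\eta+o(1),\qquad \frac{U_s}{2D_s}\le\beta_s\le\frac{2U_s}{D_s}\le CH,&&\tau\le s\le t+1,\label{r1}\\
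&\frac\eta3\le\Big(\beta_s+\frac{\alpha_s}2\Big)\frac{\delta_s}{y_s}\le2\eta,&&\tau\le s<t,\label{r2}\\
&\beta_s\ge cL(U_s/U_\tau)^{1-16\eta}\ge cL,&&\tau\le s\le t.\label{r3}
\end{align}
At an index $s<t$, \eqref{r2} follows from \eqref{r1}, \eqref{dyn} and $\lambda_{s+1}\in J$. We prove \eqref{r1} by induction. If it holds below $s$, then \eqref{r2} gives
$$y_i^2\le CHy_i\delta_i\le CH(y_i^2-y_{i-1}^2),\qquad\tau\le i\le s-2.$$
Hence $A_s-A_\tau=O(nH^2)=o(A_\tau)$. The terms $B_s^2/D_s$ and $B_sS_2/D_s$ are also $O(nH^2)$. The first two formulas in \eqref{dyn} now give \eqref{r1} at $s$.

For $s<t$ we have $U_s\le U_{s+1}\le2U_s$, so \eqref{r1} and \eqref{r2} give
$$
\log\frac{D_{s+1}}{D_s}\le\frac{\delta_s^2}{D_s}\le\frac{2\eta y_s\delta_s}{\beta_sD_s}
\le8\eta\,\frac{U_{s+1}-U_s}{U_s}\le16\eta\log\frac{U_{s+1}}{U_s}.
$$
Thus $D_s/D_\tau\le(U_s/U_\tau)^{16\eta}$ for $s\le t$, which proves \eqref{r3}.

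\emph{Step 4: choosing $x$ by a shooting argument.}
Let $J_\tau=J$. Suppose that $J_t$ is a compact interval of points regular up to $t$, and that $\lambda_t$ maps $J_t$ onto $J$. By \eqref{dyn}, \eqref{r1} and \eqref{r3}, $\lambda_{t+1}>1+\eta/2$ where $\lambda_t=1$, and $\lambda_{t+1}<1$ where $\lambda_t=1+\eta/2$. So $\lambda_{t+1}$ maps some compact interval $J_{t+1}\subset J_t$ onto $J$. If $\max_{J_t}y_t^2\le nH$, the points of $J_{t+1}$ are regular up to $t+1$, and we continue.

By \eqref{r1} and \eqref{r2}, $\lambda_s\ge1+c/H$ for $s<t$. The process therefore stops at a time $k$ with $\max_{J_k}y_k^2>nH$ and $k-\tau\le CH\log(nH/b_{\tau-1}^2)$. It follows that $\Sigma_k-\Sigma_\tau\le(k-\tau)\sigma_{\tau+1}^2=O(HL)$. Since $\Sigma_\tau\asymp L^4A_\tau$, we have $\Sigma_k=n^{1+\mu+o(1)}$.

We show that $y_k^2\asymp nH$ on all of $J_k$. Let primes denote derivatives in $x$, and put $\Delta_t\triangleq\sum_{s=\tau}^t|\lambda_s'|\ge1$. For $\tau\le s\le t<k$,
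$$
|y_s'|\le\Delta_sy_s,\qquad|\delta_s'|\le\Delta_s\delta_s+y_s|\lambda_s'|,\qquad
y_s\delta_s\le2\eta y_s^2/\beta_s\le CD_s.
$$
Hence $|A_t'|\le CnH^2\Delta_t$, $|B_t'|\le2U_t\Delta_t$ and $|D_t'|\le CD_t\Delta_t$. The first two formulas in \eqref{dyn} give $|\alpha_t'|\le C\Delta_t$ and $|\beta_t'|\le C\beta_t\Delta_t$. Since $\delta_t/y_t=1-1/\lambda_t\le2\eta/\beta_t$, the third gives
$$|\lambda_{t+1}'|\ge\tfrac12\beta_t|\lambda_t'|-C\Delta_t.$$
As $\beta_t\ge cL$, induction yields $\Delta_t\le2|\lambda_t'|$ for $t\le k$. So $\lambda_k$ is monotone on $J_k$, and $|(\log y_k)'|\le2|\lambda_k'|$. Thus $\log y_k$ varies by at most $\eta$ on $J_k$, as required.

\emph{Step 5: the burst.}
On $J_k$ we now have $y_k^2\asymp U_k\asymp\beta_kD_k\asymp nH$, and $|\te_k|\ge\beta_k\ge cH^{1-16\eta}$ by \eqref{r3}. As $\lambda_k$ runs over $J$, the ratio $\delta_k^2/D_k$ passes from $0$ to at least $c\beta_k$. Choose $x\in J_k$ with $\delta_k^2=D_k$. Then $y_{k+1}\sim-\beta_k\sqrt{D_k}$ and $y_k=o(|y_{k+1}|)$. Also $D_{k+1}=2D_k$, so \eqref{r1} gives $\beta_{k+1}\ge\beta_k/8$ and $\alpha_{k+1}=O(1)$. Therefore
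$$y_{k+2}^2\ge c\beta_k^4D_k\ge cnH\beta_k^3\ge cnH^{4-48\eta}.$$
This proves the lemma.
\end{proof}

Now let $p\ge3$. Define
$$
\cS\triangleq\{x\in\mathbb R^p:x_j+x_{j+2}=0,\ 0\le j\le p-3\},\qquad
\Gamma_{ij}\triangleq\frac12\cos\frac{(i-j)\pi}2,\qquad\zeta_j\triangleq j\cos\frac{j\pi}2.
$$
The plane $\cS$ is spanned by the orthogonal vectors $(\cos\frac{j\pi}2)_j$ and $(\sin\frac{j\pi}2)_j$, and $\Gamma\ge0$ has range $\cS$. Let the columns of $Z$ be an orthonormal basis of $\cS^\perp$. Then
\begin{equation}\label{P}
P\triangleq\lim_{N\to\infty}(R_0+N\Gamma)^{-1}=Z(Z^TR_0Z)^{-1}Z^T
\end{equation}
is positive semidefinite with kernel $\cS$.

\begin{lem}\label{prep}
Starting at rest, for every large $n$ there is an admissible noise that leaves the system at rest at time $n$, such that as $n\to\infty$,
$$R_n^{-1}\to P,\qquad\te_n/K\to P\zeta/2$$
for some $K=K_n\sim\Sigma_n^{1/2}/\log^3\Sigma_n$.
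\end{lem}

\begin{proof}
Let $L\triangleq\log\Sigma_n$, $\varepsilon\triangleq L^{-2}$, $\ell\triangleq\lceil\Sigma_n^{1/2}\rceil$ and
$$b_t\triangleq\frac\varepsilon\ell\sum_{i=t+p}^{t+p+\ell-1}\sigma_i1_{\{i\le n\}},\qquad t\ge1.$$
Then $b_t=0$ for $t>n-p$, and
\begin{equation}\label{b}
\varepsilon\sigma_{t+p+\ell}1_{\{t+p+\ell\le n\}}\le b_t\le\varepsilon\sigma_{t+p},\qquad
0\le b_t-b_{t+1}\le\varepsilon\sigma_{t+p}/\ell.
\end{equation}
Put $N_t\triangleq\sum_{1\le i<t}b_i^2$, $N\triangleq N_n\sim\varepsilon^2\Sigma_n$, $\nu\triangleq N^{-1/2}\ge1/\ell$ and $K\triangleq\sqrt N/L$. Choose $m$ with $N-N_m=N/L+O(1)$, and prescribe
$$y_t=b_t\cos\vartheta_t,\qquad\vartheta_t\triangleq\pi t/2+\nu\max\{t-m,0\},\qquad1\le t\le n.$$
Then $\varphi_n=0$ and $|\varphi_t|+|y_{t+1}|\le C\varepsilon\sigma_{t+1}$. Write $\varphi_t=b_t\phi_t+\xi_t$ with $\phi_t\triangleq(\cos(\vartheta_t-j\pi/2))_j\in\cS$.

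\emph{Before time $m$.} By monotonicity of $b_t$, we have $\sum_{t\le m}|\xi_t|=O(\varepsilon)$, and summation by parts gives $R_t=R_0+N_t\Gamma+o(1)$ for $t\le m$. Hence $N_tR_t^{-1}\Gamma=I-R_t^{-1}(R_0+o(1))$ is bounded, and
\begin{equation}\label{strong}
|R_t^{-1}\phi|\le\frac{C|\phi|}{1+N_t},\qquad\phi\in\cS,\ t\le m.
\end{equation}
By \eqref{up}, $|\te_{t+1}-\te_t|\le Cb_t^2/(1+N_{t+1})+C|\xi_t|$ for $t<m$. So $\te_t=O(L)$ up to time $m$, and the noise is admissible until then.

\emph{After time $m$.} Let $G\triangleq R_m$, so that $G^{-1}\to P$. For $m\le t<n$, \eqref{b} gives $|\xi_t|\le C\nu\varepsilon\sigma_{t+1}$. Together with \eqref{strong} and \eqref{b}, this yields
\begin{equation}\label{small}
|G^{-1/2}\varphi_t|\le C\nu\varepsilon\sigma_{t+1},\qquad
\sum_{t=m}^{n-1}\varepsilon^2\sigma_{t+1}^2\le N-N_m+C\varepsilon^2\ell\le\frac{CN}L.
\end{equation}
Thus $G^{-1/2}R_tG^{-1/2}=I+O(1/L)$ for $m\le t\le n$. In particular $R_n^{-1}\to P$. By \eqref{up} and \eqref{small},
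\begin{equation}\label{move}
G^{1/2}(\te_t-\te_m)=-\sum_{i=m}^{t-1}G^{-1/2}\varphi_iy_{i+1}+O(K/L)=O(K).
\end{equation}
Hence $|\te_t^T\varphi_t|\le C(L+K\nu)\varepsilon\sigma_{t+1}=o(\sigma_{t+1})$, and the noise remains admissible.

Finally, the product formula for cosines and summation by parts give, for $0\le j<p$,
\begin{align*}
\sum_{i=m}^{n-1}y_{i-j}y_{i+1}&=\frac N{2L}\cos\Big((j+1)\Big(\frac\pi2+\nu\Big)\Big)+O(1)\\
&=-\frac N{2L}\Big(\sin\frac{j\pi}2+\nu\cos\frac{j\pi}2\Big)-\frac K2\zeta_j+O(1).
\end{align*}
The first term on the last line defines a vector in $\cS$, which $G^{-1}$ maps to $O(1)$ by \eqref{strong}. So \eqref{move} gives $\te_n=\frac K2G^{-1}\zeta+o(K)$.
\end{proof}

\begin{lem}\label{nondeg}
From any state at rest, an admissible noise leads to a state at rest whose matrix $P$, defined by \eqref{P}, has the following properties:\\
(a) $(P\zeta)_0\ne0$;\\
(b) for $1\le t\le p-4$, the restrictions of $P\zeta,P\e_0,\dots,P\e_{t-1}$ to the coordinates $0,\dots,t+3$ are linearly independent.
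\end{lem}

\begin{proof}
Prescribe $y_t=\sigma_{t+p}/(1+|\te_0|)$ for $t\equiv1\pmod{p+1}$, and $y_t=0$ otherwise. Then $\varphi_ty_{t+1}=0$, so the estimate stays fixed and the noise is admissible. After each period the system is at rest with matrix $R_0+\rho I$, and $\rho\to\infty$ because $\sigma_t$ is monotone and $\Sigma_\infty=\infty$. The corresponding $P$ satisfies $\rho P\to\Pi\triangleq ZZ^T$. Both properties are open and invariant under scaling, so it suffices to verify them for $\Pi$.

The number $-(\Pi\zeta)_0$ is the mean of the even integers in $[0,p-1]$, which is positive. This gives (a).

For (b), suppose that $\Pi(\lambda\zeta+\xi)$ vanishes on the coordinates $0,\dots,t+3$, where $\xi\in\operatorname{span}(\e_0,\dots,\e_{t-1})$. Let $i\in\{t,t+1\}$ be even. The inner product with $\e_i+\e_{i+2}\in\cS^\perp$ gives $\pm2\lambda=0$. Then $\xi^T\Pi\xi=0$, so $\xi\in\cS$. Its last two entries vanish, so $\xi=0$.
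\end{proof}

For an integer $M\ge2$, put
$$q\triangleq1+\lceil\log M\rceil,\qquad p(M)\triangleq4+e^{10M}(qM)^{qM/(q-1)}.$$

\begin{lem}\label{burst}
Suppose that the initial state is at rest and has properties (a) and (b). For large $n$, the noise of Lemma \ref{prep} has an admissible continuation and there is a time $k>n$ with $\Sigma_k=\Sigma_n+O(1)$, such that $|y_{k+2}|\ge cK^2$. If $p\ge p(M)$, then also $\max_{0\le t\le p-4}|y_{k+t}|>K^M$.
\end{lem}

\begin{proof}
By (a), $|\te_n|\asymp K$ and $|\te_{n,0}|\ge c_0|\te_n|$ for some constant $c_0\in(0,1]$. Apply Lemma \ref{ign} with $r=c_0/(8\|R_0^{-1}\|)$. Then $|y_{k+1}|\asymp K$, and \eqref{up} gives
$$|\te_{k+1}-\te_k|\le\|R_0^{-1}\||\varphi_k|^2|\te_k|\le c_0|\te_k|/4.$$
So $|\te_{k+1,0}|\asymp K$ and $|y_{k+2}|\asymp K^2$.

Now let $p\ge p(M)$, and rename time $k$ as time $0$. From here on the noise is zero, and
$$R_0^{-1}\to P,\qquad\te_0/K\to P\zeta/2,\qquad\|R_t^{-1}\|\le C,\qquad V_t\le K^{2+o(1)}.$$
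By \eqref{ig}, $\varphi_i=\hat\varphi_i+O(1/K)$ for $0\le i<p$, where $\hat\varphi_i\triangleq(y_i,\dots,y_0,0,\dots,0)^T$. Suppose that $|y_t|\le K^M$ for $0\le t\le p-4$, along some sequence $n\to\infty$. We first show that, for $0\le s<t\le p-4$ and $0\le j<p$,
\begin{align}
\sqrt{1+h_t}&\ge c|y_s|K^{-Ms/t},\label{A}\\
|\te_{t,j}y_s|&\le K^{1+M(j+s)/t+o(1)},\label{B}\\
\max_{i\le t+3}|\te_{t,i}|&\ge cK.\label{C}
\end{align}
Let $g\triangleq\sum_{i=0}^ty_iz^i$.

For \eqref{A}, put $f_0=1$ and $f_i=-\varphi_{t-i}^TR_t^{-1}\varphi_t$ for $1\le i\le t$. Then
$$x\triangleq\sum_if_i\varphi_{t-i}=R_0R_t^{-1}\varphi_t,\qquad\sum_if_i^2+x^TR_0^{-1}x=1+h_t.$$
The vector $\hat x\triangleq\sum_if_i\hat\varphi_{t-i}$ lies in $\operatorname{span}(\e_0,\dots,\e_{p-3})$. This space meets $\cS$ only in $0$, so $P$ is positive definite on it. Hence $|\hat x|^2\le C\hat x^TR_0^{-1}\hat x\le C(1+h_t)$. The coefficients of $g\sum_if_iz^i$ in degrees at most $t$ are entries of $\hat x$. Lemma \ref{gel}, with $Q=C\sqrt{1+h_t}$, $X=K^M$ and $\ell=t$, bounds $|f_0y_s|$ and gives \eqref{A}.

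For \eqref{B}, note that $|\te_t|\le C\sqrt{V_t}$ and $|\te_t^T\varphi_i|\le\sqrt{V_t}$ for $0\le i<t$. The coefficient of degree $i<t$ in $g\sum_j\te_{t,j}z^j$ is $\te_t^T\hat\varphi_i=O(\sqrt{V_t})$. Apply Lemma \ref{gel} with $Q=C\sqrt{V_t}$ and the same $X,\ell$.

For \eqref{C}, use \eqref{cons} to write
$$\te_t=\te_0-R_0^{-1}\sum_{i=0}^{t-1}\varphi_i(\varphi_i^T\te_t)=\te_0+R_0^{-1}\xi+O(\sqrt{V_t}/K)$$
with $\xi\in\operatorname{span}(\e_0,\dots,\e_{t-1})$. On the coordinates $0,\dots,t+3$, property (b) keeps $\te_0/K$ at a distance at least $c$ from the span of $R_0^{-1}\e_0,\dots,R_0^{-1}\e_{t-1}$. This gives \eqref{C}.

By \eqref{B} and \eqref{C}, the estimate must keep making large moves, and by \eqref{A} each move requires a larger output. To make this precise, let $x_i\triangleq1+(i-1)(1-1/q)$, and let $d$ be the last index with $x_d\le M$. Since $x_i\ge i(1-1/q)\ge i/2$, we have $d\le qM/(q-1)$. Define
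$$\tau_1\triangleq1,\qquad a_i\triangleq qM\tau_i,\qquad\tau_{i+1}\triangleq\lceil4M/x_i\rceil a_i,\qquad1\le i\le d.$$
Then $\tau_{d+1}\le(qM)^d(10M)^d/d!\le p-4$. We claim that
\begin{equation}\label{ind}
\max_{0\le s\le\tau_i}|y_s|\ge K^{x_i-o(1)},\qquad1\le i\le d+1.
\end{equation}
This holds for $i=1$. Suppose that it holds for some $i\le d$, with the maximum attained at $s$. For $j\le a_i+3$ we have $j+s\le2a_i$, so \eqref{B} gives
$$|\te_{\tau_{i+1},j}|\le K^{1-x_i/2+o(1)}=o(K).$$
Compare this with \eqref{C} at time $a_i$. There must be a time $t\in[a_i,\tau_{i+1})$ with
$$cK\le|\te_{t+1}-\te_t|\le\frac{C|y_{t+1}|}{\sqrt{1+h_t}},$$
where the second inequality comes from \eqref{up}. By \eqref{A}, $\sqrt{1+h_t}\ge K^{x_i-1/q-o(1)}$. Hence $|y_{t+1}|\ge K^{x_{i+1}-o(1)}$, which proves \eqref{ind}. Since $x_{d+1}>M$, this contradicts the assumed bound on the outputs.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
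Statement (i) follows from \eqref{sum} and Lemma \ref{upper}, with $\overline\gamma_p\triangleq k_p+5$. Stirling's formula gives $k_p\sim\log p/\log\log p$.

For (ii) we use the reduction after Lemma \ref{rest}. If $p=2$, Lemma \ref{two} provides the exponents
$$\frac{1+2\mu-24\mu\eta}{1+\mu}\quad\text{for }y_t^2,\qquad
\frac{\mu(1-16\eta)}{2(1+\mu)}\quad\text{for }|\te_t|.$$
They tend to $5/3$ and $1/3$ as $\mu\to2$ and $\eta\to0$.

If $p\ge3$, let $\underline\gamma_p$ be the largest integer $M\ge2$ such that $M=2$ or $p(M)\le p$. Apply Lemmas \ref{nondeg}, \ref{prep} and \ref{burst} in this order. Since $K^2=\Sigma_n^{1-o(1)}$, they provide the exponent $1/2$ for $|\te_t|$ and the exponent $\underline\gamma_p$ for $y_t^2$. By (i), the exponent $1/2$ cannot be exceeded. Finally, $\log p(M)\sim M\log M$, so $\underline\gamma_p\sim\log p/\log\log p$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
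If $\Sigma_\infty<\infty$, apply Lemma \ref{rest}(i). Otherwise, Theorems \ref{T1} and \ref{T2} show that $|\te_t|$ and $y_t^2/\Sigma_t$ are unbounded for generic noises. When $\sigma_t\equiv w$, we have $E_t/t\ge w^2y_t^2/\Sigma_t$.
\end{proof}

\end{document}
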